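# CFOF Does Not Concentrate: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Angiulli's theorem that the Concentration Free Outlier Factor (CFOF) does not concentrate as the dimensionality grows. The known proof starts from an asymptotic formula for reverse nearest neighbor counts, obtained in a separate paper. Ours uses one variance computation, the inequalities of Chebyshev and Markov, and the one-dimensional central limit theorem. It covers every distribution of finite kurtosis greater than one and every sample size, bounded or not, except the trivial sizes at which the definition makes the score constant. A second, independent argument proves the closed form of the limiting score and of its distribution, with no condition linking sample size and dimensionality. The first argument also extends to the Minkowski metrics of finite order.

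**Keywords:** outlier detection, high-dimensional data, concentration of scores, reverse nearest neighbors, kurtosis.

## 1 Introduction

Unsupervised outlier detection ranks the points of a dataset by a score, which is often computed from distances. In high dimensions the distances between independent points become nearly equal [4], and many scores become nearly equal with them. This loss of contrast is one of the difficulties surveyed in [14].

Reverse nearest neighbor scores use only the order of the distances. Newman, Rinott and Tversky [12] and Newman and Rinott [11] studied reverse neighbor counts in high dimensions. Radovanović, Nanopoulos and Ivanović [13] related their skewness, known as *hubness*, to the fact that points nearer to the mean tend to be nearer to all other points.

Angiulli [1, 3] introduced the CFOF score, the neighborhood width at which a point becomes a neighbor of a fraction $\varrho$ of the data. His main theorem is that CFOF does not concentrate on data with i.i.d. coordinates of kurtosis $\kappa>1$. The proof in [3], the simplest we know of, has three stages. It takes an approximation of the expected reverse neighbor count from [2, Theorem 30]. It inverts this approximation to obtain a closed form for the score. It then applies a concentration criterion for scores that are monotone in the norm.

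This work shows that none of the three stages is needed. Suppose that the squared norm of $x$ is a large constant number of standard deviations below its mean. By Chebyshev's inequality, $x$ is near the front of most neighbor lists, so its score is small. If the squared norm is as far above its mean, then $x$ is near the back of most lists, so its score is large. By the central limit theorem, both kinds of points keep a positive probability as the dimensionality grows. The whole proof consists of inequalities (1), Lemma 3.2 and Theorem 3.3. It approximates neither the counts nor the score, and so it holds uniformly in the sample size.

We also prove the closed form of [3] directly, from the central limit theorem for four points. The proof concerns the actual score in a random dataset, with no count replaced by its expectation. Finally, we prove non-concentration for Minkowski metrics, which [3] anticipates without proof.

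The score, the notion of concentration and the closed form are Angiulli's. The link between centrality and hubness is from [13]. Comparisons of distances from a random reference point are used to measure centrality in [10], and the points that outrank a central vector are counted in [9]. Joint Gaussian limits of interpoint distances are well known [7, 11, 12], and Lemma 3.5 is a form of Hoeffding's second moment trick [8]; see also [5, 6]. No result of these papers is assumed.

Section 2 recalls the score and expresses it through ranks. Section 3 proves the results, and Section 4 concludes.

## 2 The CFOF score

This section defines the score (Section 2.1) and bounds it by averages of ranks (Section 2.2). Both parts apply to any distance function.

### 2.1 Definition

Let $\mathbf{DS}=\{x_1,\dots,x_n\}$ be a dataset. The *list* of $x_j$ arranges the $n$ points by increasing distance from $x_j$, with $x_j$ itself first. Other ties may be broken by any rule. The reverse neighbor count $\mathrm N_k(x)$ is the number of lists having $x$ in one of their first $k$ positions.

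**Definition 2.1 (CFOF [3]).** For $\varrho\in(0,1)$ and $x\in\mathbf{DS}$,
$$
\mathrm{CFOF}(x)=\min\{k/n:\ 1\le k\le n,\ \mathrm N_k(x)\ge n\varrho\}.
$$

If $n\varrho\le1$, every score equals $1/n$. If $n=2$ and $n\varrho>1$, every score equals $1$. In these cases the score is constant whatever the data. We call all other sizes, namely $n\ge3$ with $n\varrho>1$, *nontrivial*.

### 2.2 Relationship with neighbor ranks

Let $r_j$ be the position of $x_1$ in the list of $x_j$, so that $r_1=1$ and $2\le r_j\le n$ for $j\ge2$. Put $m=\lceil n\varrho\rceil$. Then $K=n\,\mathrm{CFOF}(x_1)$ is the $m$-th smallest of $r_1,\dots,r_n$.

Assume $n\varrho>1$, so that $m\ge2$. Among $r_2,\dots,r_n$, at least $n-m+1\ge(1-\varrho)n$ are $\ge K$, and at least $m-1\ge\varrho n/2$ are $\le K$. Hence
$$
\mathrm{CFOF}(x_1)-\frac2n\le\frac1{(1-\varrho)n^2}\sum_{j\ge2}(r_j-2),
\qquad
1-\mathrm{CFOF}(x_1)\le\frac2{\varrho n^2}\sum_{j\ge2}(n-r_j).
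\tag{1}
$$
Here $r_j-2$ counts the points other than $x_j$ that precede $x_1$ in the list of $x_j$, and $n-r_j$ counts those that follow it.

## 3 The concentration free property

Section 3.1 fixes the model, and Sections 3.2 and 3.3 prove the main theorem. Section 3.4 derives the closed form. Section 3.5 treats other metrics and non-identically distributed coordinates.

### 3.1 Preliminaries

Let $X\in\mathbb R^d$ have i.i.d. coordinates distributed as a fixed nonconstant variable $\xi$ with finite fourth moment. Translating or scaling the data changes no list, so we assume $\mathbf E\xi=0$ and $\mathbf E\xi^2=1$. The kurtosis is then $\kappa=\mathbf E\xi^4$, and $\mathrm{Var}(\xi^2)=\kappa-1$. For $x\in\mathbb R^d$ put
$$
a(x)=\frac{\|x\|^2-d}{\sqrt d}.
$$
For $\kappa>1$, the *squared norm standard score* of $x$ is $z_x=a(x)/\sqrt{\kappa-1}$. The standard normal cdf is denoted by $\Phi$.

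The dataset consists of $n=n(d)$ independent copies $X_1,\dots,X_n$ of $X$, with the Euclidean distance. We state results for $X_1$. The same bounds hold for each $X_i$, and hence for a point chosen uniformly from the dataset.

We use the central limit theorem (CLT) in its usual form: if $T_1,T_2,\dots$ are i.i.d. centered vectors of fixed dimension with covariance matrix $\Sigma$, then $d^{-1/2}\sum_{i\le d}T_i$ converges in law to $\mathcal N(0,\Sigma)$.

**Definition 3.1 (Concentration).** CFOF *concentrates* if there are numbers $R_d>0$ such that, for every $\epsilon\in(0,1)$,
$$
\lim_{d\to\infty}\Pr\left[\left|\frac{\mathrm{CFOF}(X_1)-R_d}{R_d}\right|\le\epsilon\right]=1.
\tag{2}
$$

In [3], $R_d$ is the score of a reference point, and (2) is required for all distributions with $\kappa>1$. We refute (2) for each such distribution and for arbitrary $R_d$.

### 3.2 Central and remote points

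Let $Y$ and $W$ be independent copies of $X$. For $\eta>0$, call a fixed point $x\in\mathbb R^d$

- *$\eta$-central* if $\Pr\big[\|Y-W\|\le\|Y-x\|\big]\le\eta$;
- *$\eta$-remote* if $\Pr\big[\|Y-W\|\ge\|Y-x\|\big]\le\eta$.

**Lemma 3.2.** *Let $\kappa>1$ and $\eta>0$. There is $c>0$ such that, for all large $d$, the point $X$ is $\eta$-central with probability at least $2c$, and $\eta$-remote with probability at least $2c$.*

*Proof.* Fix $x$, write $a=a(x)$, and consider
$$
D=\frac{\|Y-x\|^2-\|Y-W\|^2}{\sqrt d}=a-a(W)+\frac{2\langle Y,W-x\rangle}{\sqrt d}.
$$
Given $W$, the inner product has mean $0$ and variance $\|W-x\|^2$. Therefore $\mathbf ED=a$ and
$$
\mathrm{Var}\,D=\kappa-1+\frac{4(d+\|x\|^2)}d\le\kappa+7+4|a|.
$$
By Chebyshev's inequality there is $t=t(\kappa,\eta)>0$ such that
$$
\Pr\big[|D-a|\ge|a|\big]\le\frac{\kappa+7+4|a|}{a^2}\le\eta
\qquad\text{whenever } |a|\ge t.
$$
Thus $x$ is $\eta$-central if $a(x)\le-t$, and $\eta$-remote if $a(x)\ge t$. By the CLT, both $\Pr[a(X)\le-t]$ and $\Pr[a(X)\ge t]$ tend to $\Phi(-t/\sqrt{\kappa-1})>0$. ∎

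### 3.3 Absence of concentration

We can now show that the score reaches both ends of its range.

**Theorem 3.3.** *Let $\varrho\in(0,1)$, $\kappa>1$ and $\delta>0$. There are $c>0$ and $d_0$ such that, for all $d\ge d_0$ and all $n>1/\varrho$,*
$$
\Pr\big[\mathrm{CFOF}(X_1)\le 2/n+\delta\big]\ge c
\qquad\text{and}\qquad
\Pr\big[\mathrm{CFOF}(X_1)\ge1-\delta\big]\ge c.
\tag{3}
$$
*Consequently, CFOF does not concentrate for any sequence of nontrivial sample sizes, bounded or unbounded.*

*Proof.* Apply Lemma 3.2 with $\eta=\delta\varrho(1-\varrho)/4$, and condition on $X_1=x$.

Suppose that $x$ is $\eta$-central. For distinct $j,l\ge2$, the point $X_l$ precedes $x$ in the list of $X_j$ with probability at most $\eta$. So the first sum in (1) has mean at most $\eta n^2$. Likewise, if $x$ is $\eta$-remote, the second sum has mean at most $\eta n^2$.

In either case the corresponding right-hand side of (1) has mean at most $\delta/2$. By Markov's inequality, it is at most $\delta$ with conditional probability at least $1/2$. Each case has probability at least $2c$, which gives (3).

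Now take $n\ge3$ and $\delta=1/30$. The score is at most $0.7$ with probability at least $c$, and at least $0.9$ with probability at least $c$. No interval $[0.9R,1.1R]$ meets both ranges, because $11/9<9/7$. So for $\epsilon=0.1$ and $d\ge d_0$, the probability in (2) is at most $1-c$. ∎

This completes the proof of the main theorem. If $n\to\infty$, taking $\delta$ small in (3) shows that (2) fails for every $\epsilon\in(0,1)$.

One might also let the reference point in Definition 3.1 be selected after the dataset is drawn. A counting argument shows that this makes no difference.

**Corollary 3.4.** *Let $\kappa>1$, let the sample sizes be nontrivial, and let $R_d>0$ be any function of the dataset and its lists. Let $S$ be the score of a point whose index is chosen uniformly and independently. Then $S/R_d$ does not tend to $1$ in probability.*

*Proof.* Fix the dataset, put $\bar\varrho=m/n$, and let $F(s)$ be the fraction of points with score at most $s\in[0,1]$. These are the points with $\mathrm N_k\ge m$, where $k=\lfloor sn\rfloor$. The average of $\mathrm N_k$ over the dataset is $k$, so $F(s)m\le k\le F(s)n+m-1$. Hence
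$$
s-\bar\varrho\le F(s)\le s/\bar\varrho.
$$
For $\delta\in(0,1)$, it follows that at least a fraction $\delta$ of the scores are $\le\bar\varrho+\delta$, and at least a fraction $\delta$ are $\ge\bar\varrho-\delta$. (Each claim is trivial if its threshold lies outside $[0,1]$.) Averaging over datasets gives
$$
\delta\,\Pr\big[|R_d-\bar\varrho|>2\delta\big]\le\Pr\big[|S-R_d|>\delta\big].
$$
Suppose that $S/R_d\to1$ in probability. Since $S\le1$, we get $S-R_d\to0$, and then $R_d-\bar\varrho\to0$, in probability. As $\bar\varrho\ge\varrho$, this gives $S/\bar\varrho\to1$. The numbers $\bar\varrho$ are deterministic, so this contradicts Theorem 3.3. ∎

### 3.4 Limiting distribution of the score

The closed form follows from two applications of the next lemma, one within a list and one across lists.

**Lemma 3.5.** *For each $d$, let $V,U_1,\dots,U_N$ be real random variables, where $N=N(d)\to\infty$. Suppose that the law of $(V,U_i,U_j)$ is the same for all $i\ne j$, and converges to the law of three independent variables of which the last two are standard normal. Then*
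$$
\frac1N\#\{i:U_i\le V\}-\Phi(V)\to0\quad\text{in }L^2,
$$
*and the same holds with $<$ in place of $\le$.*

*Proof.* Put $f(v,u)=\mathbf 1[u\le v]-\Phi(v)$. The mean square of the displayed difference is at most $1/N+|\mathbf E f(V,U_1)f(V,U_2)|$. The product is a bounded function of $(V,U_1,U_2)$, almost surely continuous under the limit law. Its expectation therefore converges to its expectation under that law, which is $0$ by conditioning on the first variable. The proof for $<$ is identical. ∎

**Theorem 3.6.** *Let $\varrho\in(0,1)$ and $\kappa>1$. If $d\to\infty$ and $n\to\infty$, at any relative rate, then*
$$
\mathbf E\left|\mathrm{CFOF}(X_1)-\Phi\!\left(\frac{z_{X_1}\sqrt{\kappa-1}+2\Phi^{-1}(\varrho)}{\sqrt{\kappa+3}}\right)\right|\to0,
\tag{4}
$$
*and, for every $s\in(0,1)$,*
$$
\Pr[\mathrm{CFOF}(X_1)\le s]\to\Phi\!\left(\frac{\Phi^{-1}(s)\sqrt{\kappa+3}-2\Phi^{-1}(\varrho)}{\sqrt{\kappa-1}}\right).
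\tag{5}
$$

*Proof.* Write $a_i=a(X_i)$ and $g_{ij}=-\langle X_i,X_j\rangle/\sqrt d$. For four data points, the variables $a_i$ and $g_{ij}$ ($i<j$) are normalized sums of $d$ independent copies of $\xi_i^2-1$ and $-\xi_i\xi_j$, where $\xi_1,\dots,\xi_4$ are independent copies of $\xi$. These summands are uncorrelated, since the product of two distinct ones has a centered factor independent of the rest. By the CLT, the $a_i$ and $g_{ij}$ converge jointly to independent centered normal variables, of variances $\kappa-1$ and $1$ respectively.

*Within a list.* Since $\|X_j-X_l\|^2=\|X_j\|^2+d+\sqrt d\,(a_l+2g_{jl})$, the list of $X_j$ orders the other points by
$$
U_{jl}=\frac{a_l+2g_{jl}}{\sqrt{\kappa+3}}.
$$
For fixed $j$, any three of these converge to independent standard normal variables. For $j\ge2$, apply Lemma 3.5 to $V=U_{j1}$ and the $U_{jl}$ with $l\notin\{1,j\}$. The number $r_j-2$ lies between the strict and the weak count of that lemma, so
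$$
\mathbf E\left|\frac{r_j}n-\psi(g_{1j})\right|\to0,
\qquad\text{where}\quad
\psi(u)=\Phi\!\left(\frac{a_1+2u}{\sqrt{\kappa+3}}\right).
$$
The convergence is uniform in $j$, because the joint law of $V$ and the two counts does not depend on $j$.

Fix $\delta>0$, and call $j$ *good* if $j\ge2$ and $|r_j/n-\psi(g_{1j})|\le\delta$. By Markov's inequality, the fraction of good indices tends to $1$ in probability.

*Across lists.* Put $q=\Phi^{-1}(\varrho)$, and apply Lemma 3.5 to the variables $g_{1j}$, $j\ge2$, with the constant $V=q\pm\delta$. The fraction of indices with $g_{1j}\le q\pm\delta$ tends in probability to $\Phi(q\pm\delta)$, and $\Phi(q-\delta)<\varrho<\Phi(q+\delta)$. The function $\psi$ is increasing and $1$-Lipschitz. Hence, with probability tending to $1$:

- more than $\varrho n$ good indices have $g_{1j}\le q+\delta$, and thus $r_j/n\le\psi(q)+2\delta$;
- more than $(1-\varrho)n$ good indices have $g_{1j}>q-\delta$, and thus $r_j/n\ge\psi(q)-2\delta$.

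The score is the $\lceil\varrho n\rceil$-th smallest of the numbers $r_j/n$, so on this event it is within $2\delta$ of $\psi(q)$. Since $\delta$ is arbitrary and both quantities lie in $[0,1]$, this proves (4).

Finally, $z_{X_1}$ converges in law to a standard normal variable $Z$. By (4), the score converges in law to $\Phi\big((Z\sqrt{\kappa-1}+2q)/\sqrt{\kappa+3}\big)$. The cdf of this variable is the right-hand side of (5), which is continuous. ∎

Equations (4) and (5) are the two approximations of [3], stated as limits. By Jensen's inequality, (4) also holds for the expected score $\mathbf E[\mathrm{CFOF}(X_1)\mid X_1]$. The large sample assumption, also made in [3], is unavoidable here because scores are multiples of $1/n$.

When $\kappa=1$ we have $a_1=0$, and the same proof gives $\mathrm{CFOF}(X_1)\to\psi(q)=\varrho$ in probability. So the hypothesis $\kappa>1$ cannot be dropped from Theorem 3.3.

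### 3.5 Behavior under other metrics and distributions

Theorem 3.3 uses the metric and the law of $X$ only through Lemma 3.2. To extend the theorem, it is enough to extend that lemma.

**Theorem 3.7.** *Let $1\le p<\infty$. Replace the assumptions on $\xi$ by the following: $\mathbf E|\xi|^{2p}<\infty$, and $\xi$ is neither constant nor uniform on two points. Then the conclusions of Theorem 3.3 hold for the $\ell_p$ distance.*

When the kurtosis is finite, the second condition says exactly that $\kappa>1$.

*Proof.* Let $\xi'$ be an independent copy of $\xi$, and put
$$
h(u)=\mathbf E|\xi-u|^p,\qquad v(u)=\mathrm{Var}\big(|\xi-u|^p-|\xi-\xi'|^p\big).
$$
The moment assumption makes $\mathbf Eh(\xi)^2$ and $\mathbf Ev(\xi)$ finite. For fixed $x=(u_1,\dots,u_d)$, the variable $D=(\|Y-x\|_p^p-\|Y-W\|_p^p)/\sqrt d$ has mean and variance
$$
a_p(x)=\frac1{\sqrt d}\sum_i\big(h(u_i)-\mathbf Eh(\xi)\big),
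\qquad
b(x)=\frac1d\sum_i v(u_i).
$$
Let $C=\mathbf Ev(\xi)+1$ and $t=\sqrt{C/\eta}$. By Chebyshev's inequality, a point with $b(x)\le C$ is $\eta$-central if $a_p(x)\le-t$, and $\eta$-remote if $a_p(x)\ge t$. The law of large numbers gives $\Pr[b(X)\le C]\to1$. The CLT then yields Lemma 3.2, provided that $h(\xi)$ is not almost surely constant.

Since $h$ is continuous, it suffices to show that it is not constant on the support of $\xi$. If the support is $\{w_1,w_2\}$, then $h(w_1)=\Pr[\xi=w_2]\,|w_1-w_2|^p$ and $h(w_2)=\Pr[\xi=w_1]\,|w_1-w_2|^p$ differ. Otherwise the support contains points $w_1<w_2<w_3$. Write $w_2=\lambda w_1+(1-\lambda)w_3$. By convexity,
$$
|y-w_2|^p\le\lambda|y-w_1|^p+(1-\lambda)|y-w_3|^p\qquad\text{for all }y.
$$
The inequality is strict on a neighborhood of $w_2$, which has positive probability. Thus $h(w_2)<\lambda h(w_1)+(1-\lambda)h(w_3)$. ∎

The Euclidean proofs also cover the independent coordinates with comparable moments considered in [3]. Let the coordinates $\xi_i$ be centered, with bounded sixth moments and with variances $\sigma_i^2$ bounded away from zero. Put $\kappa_d=\sum_{i\le d}\mathbf E\xi_i^4\big/\sum_{i\le d}\sigma_i^4$. Scale the data by a common factor so that $\sum_{i\le d}\sigma_i^4=d$, and set $a(x)=(\|x\|^2-\mathbf E\|X\|^2)/\sqrt d$.

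The variables $a_i$ and $g_{ij}$ remain uncorrelated, with variances $\kappa_d-1$ and $1$. In Lemma 3.2 we now have
$$
\mathrm{Var}\,D=\kappa_d+3+\frac4d\sum_i\sigma_i^2u_i^2\le C'\,(1+|a(x)|),
$$
with $C'$ independent of $d$ and $x$. All summands have uniformly bounded third absolute moments, so Lyapunov's form of the CLT applies. Hence Theorem 3.3 holds if $\liminf\kappa_d>1$, and Theorem 3.6 holds if $\kappa_d\to\kappa>1$.

## 4 Conclusions

CFOF avoids concentration because two quantities have the same order $\sqrt d$: the fluctuation of a point's squared norm, and the noise in a comparison of two squared distances. A positive fraction of the points therefore win nearly all their comparisons, and a positive fraction lose nearly all of them. This proves the theorem for every nontrivial sample size without determining the distribution of the score. That distribution follows separately from a second moment argument on four points.

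We have not addressed the maximum metric or, in the Euclidean case, coordinates with infinite fourth moment.
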